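# Cubic regularization on dynamic subspaces and the optimal number of data passes in nonconvex finite-sum minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the computation of approximate critical points of $f(x)=h(Ax)$, with $h$ smooth and nonconvex, and measure cost by the number of products with $A$ and $A^T$. In finite-sum training problems this counts passes over the data, and the known bounds that do not depend on the size of $A$ are of order $\epsilon^{-3/2}$ or worse. We show that cubic regularization on a dynamically enlarged subspace needs only $O(\epsilon^{-1})$ products. More precisely, we determine the deterministic complexity, up to a universal factor, for every prescribed bound on the singular values of $A$. The lower bound holds for finite sums with known, infinitely smooth losses. For black-box $h$ it extends to randomized methods, up to a logarithm. When a smooth regularizer is added to $f$, we prove that the optimal exponent changes from $1$ to $4/3$.

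## 1. Introduction

Many large-scale optimization problems have the form

$$\min_{x\in\mathbb R^n} f(x)=h(Ax),\tag{1.1}$$

where $A\in\mathbb R^{N\times n}$ is expensive to apply and $h$ is smooth, possibly nonconvex, and comparatively cheap. The main example is the finite sum

$$f(x)=\frac1N\sum_{i=1}^N \ell_i(a_i^Tx),\tag{1.2}$$

with feature vectors $a_i$ and scalar losses $\ell_i$.

Adaptive Regularization with Cubics (ARC) finds a point $\widehat x$ such that

$$\|\nabla f(\widehat x)\|\le\epsilon\tag{1.3}$$

in $O(\epsilon^{-3/2})$ iterations [6, 19]. For general functions with Lipschitz Hessian this order cannot be improved [5]. Bellavia, Gurioli and Morini [4] showed that it is preserved when the Hessian is subsampled with dynamically chosen accuracy. They applied their method to (1.2), observed that the cost is dominated by scalar products with the vectors $a_i$, and compared algorithms by the resulting number of data passes.

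Subsampling the Hessian reduces the number of passes per iteration. Each exact gradient still costs one pass, so the guarantee cannot fall below $\epsilon^{-3/2}$ in this way. This raises the question of how many passes the problem really requires.

We answer this question. Let $\nabla h$ be $L$-Lipschitz, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $LA^TA$, padded with zeros, and let $\Delta$ bound the initial gap in function value. Define

$$K=\max\bigl(\{0\}\cup\{k\ge1:\ k\epsilon^2\le\Delta\lambda_k\}\bigr),\qquad \tau=\sum_j\lambda_j=L\|A\|_F^2 .\tag{1.4}$$

Since $k\lambda_k\le\tau$, we have $K\le\sqrt{\tau\Delta}/\epsilon$. Our results are as follows.

1. A deterministic method achieves (1.3) with at most $15(K+1)$ products (Theorem 4.1). When the Hessian is Lipschitz, it also retains the $O(\epsilon^{-3/2})$ bound on the number of cubic steps.
2. For every prescribed bound on the spectrum, every deterministic method needs $\Omega(K)$ products, even on (1.2) with known $C^\infty$ losses (Theorem 6.3). If $h$ is a black box, randomization saves at most a logarithmic factor (Theorem 8.3).
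3. For $h(Ax)+\psi(x)$, the optimal number of products is of order $(\tau\Delta/\epsilon^2)^{2/3}$, up to a logarithmic factor (Theorems 7.1 and 8.3).

Section 2 fixes the setting and Section 3 introduces the algorithm. Sections 4 and 5 treat first- and second-order critical points. Section 6 deals with finite sums and proves the deterministic lower bound. Regularized problems are studied in Section 7 and randomized methods in Section 8. Section 9 compares the results with earlier work.

**Notations.** We write $\|\cdot\|$ for the Euclidean vector norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto a subspace $\mathcal V$ is $P_{\mathcal V}$. The letters $c$ and $C$ denote positive universal constants.

## 2. The framework

**Assumption 2.1.** The gradient of $h$ is $L$-Lipschitz on $\mathbb R^N$, and $f(x_0)-\inf f\le\Delta$.

A *product* is the computation of $Av$ or $A^Tw$ for a vector chosen by the algorithm. Products are the only access to $A$, and arithmetic is exact. A *pass* is one product of each kind. A gradient of $f$ costs one pass, and so does a Hessian-vector product. Thus a pass corresponds to the Effective Gradient Evaluation of [4].

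The next assumption is used only to count cubic steps and to treat second-order critical points.

**Assumption 2.2.** The function $h$ is twice continuously differentiable and $\nabla^2f$ is $L_H$-Lipschitz.

We use the following facts from [19]. Let $g$ have an $L_H$-Lipschitz Hessian, and let the *cubic step* $s$ be a global minimizer of $\nabla g(z)^Ts+\frac12s^T\nabla^2g(z)s+\frac{L_H}6\|s\|^3$. Then

$$g(z)-g(z+s)\ge\tfrac{L_H}{12}\|s\|^3,\quad \|\nabla g(z+s)\|\le L_H\|s\|^2,\quad \nabla^2g(z+s)\succeq-\tfrac32L_H\|s\|I.\tag{2.1}$$

## 3. An adaptive choice of the subspace

Let $V$ be an orthonormal basis of a subspace $\mathcal V$. Once $Ax_0$ and $AV$ are stored, the reduced function

$$z\mapsto f(x_0+Vz)=h(Ax_0+(AV)z)$$

and its derivatives can be evaluated without further products. We therefore work on $x_0+\mathcal V$ until the reduced gradient is small, and only then compute a full gradient. Its component $u$ outside $\mathcal V$ is added to the subspace together with $A^TAu$.

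> **Algorithm 3.1: minimization on a dynamic subspace**
>
> **Step 0: Initialization.** Given $x_0$, $\epsilon$, $L$ and a subspace $\mathcal V_0$ (by default $\{0\}$) with orthonormal basis $V_0$, compute $Ax_0$ and $AV_0$. Set $\bar x_0=x_0$ and $k=0$.
>
> **Step 1: Reduced minimization.** Without using products, find $\widehat x_k\in x_0+\mathcal V_k$ such that
> $$f(\widehat x_k)\le f(\bar x_k),\qquad \|V_k^T\nabla f(\widehat x_k)\|\le\epsilon/2.$$
>
> **Step 2: Test for termination.** Compute $g_k=A^T\nabla h(A\widehat x_k)$. If $\|g_k\|\le\epsilon$, return $\widehat x_k$.
>
> **Step 3: Subspace update.** Set $r_k=(I-P_{\mathcal V_k})g_k$, $u_k=r_k/\|r_k\|$ and
> $$\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{u_k,\,A^TAu_k\}.$$
> Extend $V_k$ to an orthonormal basis $V_{k+1}$ containing $u_k$, and store $AV_{k+1}$.
>
> **Step 4: Step along the new direction.** Set $q_k=L\|Au_k\|^2$ and $\bar x_{k+1}=\widehat x_k-r_k/q_k$. Increase $k$ by one and go to Step 1.

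Step 1 can be carried out by gradient descent on the reduced function or, under Assumption 2.2, by cubic steps. A complete iteration uses two products with $A$ and two with $A^T$.

**Lemma 3.1.** *Let Assumption 2.1 hold, and suppose that iterations $0,\dots,k-1$ are completed. Then $q_j>0$ and*

$$f(\widehat x_j)-f(\bar x_{j+1})\ge\frac{3\epsilon^2}{8q_j},\qquad 0\le j<k.\tag{3.1}$$

*Moreover, the $i$th largest of $q_0,\dots,q_{k-1}$ is at most $\lambda_i$.*

*Proof.* Steps 1 and 2 give $\|r_j\|^2=\|g_j\|^2-\|V_j^Tg_j\|^2\ge3\epsilon^2/4$. Since $\nabla h(A\widehat x_j)^TAu_j=\|r_j\|>0$, we have $Au_j\ne0$. By Assumption 2.1,

$$f(\widehat x_j-tu_j)\le f(\widehat x_j)-t\|r_j\|+\tfrac12q_jt^2 .$$

Taking $t=\|r_j\|/q_j$ proves (3.1).

For $i<j$, the vector $u_j$ is orthogonal to $\mathcal V_j$, which contains $u_i$ and $A^TAu_i$. Hence $U=[u_0,\dots,u_{k-1}]$ has orthonormal columns and

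$$U^T(LA^TA)U=\operatorname{diag}(q_0,\dots,q_{k-1}).$$

The last claim follows from Cauchy's interlacing theorem. ∎

## 4. Complexity analysis

**Theorem 4.1.** *Let Assumption 2.1 hold. Algorithm 3.1 returns a point satisfying (1.3) and $f(\widehat x)\le f(x_0)$. The number $k$ of completed iterations satisfies*

$$\sum_{j=1}^k\frac1{\lambda_j}\le\frac{8\Delta}{3\epsilon^2},\qquad k\le\frac1\epsilon\sqrt{\frac{8\tau\Delta}3}.\tag{4.1}$$

*Apart from the computation of $AV_0$, the algorithm uses at most $2k+1$ passes, and at most $15(K+1)$ products.*

*Proof.* Step 1 does not increase $f$. Summing (3.1) therefore gives $\sum_{j<k}1/q_j\le8\Delta/(3\epsilon^2)$. The last claim of Lemma 3.1 yields the first inequality in (4.1). The second follows from the Cauchy–Schwarz inequality $k^2\le\tau\sum_{j\le k}1/\lambda_j$. In particular, the algorithm terminates.

For $j>K$, definition (1.4) gives $\lambda_j\le\lambda_{K+1}<(K+1)\epsilon^2/\Delta$. Thus (4.1) implies $k\le K+\frac83(K+1)$. Besides two passes per completed iteration, the algorithm computes $Ax_0$ and the final gradient. The number of products is therefore at most $4k+2\le15(K+1)$. ∎

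If $\lambda_j=O(j^{-p})$, the bound is $O(\epsilon^{-2/(1+p)})$. If the eigenvalues decay geometrically, it is $O(\log(1/\epsilon))$. Neither statement requires convexity or second derivatives.

Saving products does not worsen the order of the usual iteration bound.

**Corollary 4.2.** *Let Assumptions 2.1 and 2.2 hold, and let Step 1 be performed by cubic steps from $\bar x_k$. The total number of cubic steps is at most $k+1+34\sqrt{L_H}\,\Delta\,\epsilon^{-3/2}$.*

*Proof.* Each reduced function has an $L_H$-Lipschitz Hessian. By (2.1), every step other than the last in an execution of Step 1 has length at least $\sqrt{\epsilon/(2L_H)}$. It therefore decreases $f$ by at least $\epsilon^{3/2}/(34\sqrt{L_H})$. Step 1 is executed $k+1$ times, and the total decrease is at most $\Delta$. ∎

With $\mathcal V_0=\{0\}$, these steps are computed in dimension at most $2k$. Their cost depends on $N$ and $k$, but not on $n$. The bases and their images occupy $O((N+n)k)$ storage.

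## 5. Convergence to second order critical points

We now require, in addition to (1.3), that $\nabla^2f(\widehat x)\succeq-\epsilon_HI$. The matrix $P_{\mathcal V_k}\nabla^2f(x)P_{\mathcal V_k}$ is an inexact Hessian that costs no products. A random choice of $\mathcal V_0$ makes it accurate at all points simultaneously.

We use [10, Theorem 10.6] with target rank and oversampling both equal to $r\ge2$. It states that if $\Omega\in\mathbb R^{N\times2r}$ is standard Gaussian and $\mathcal V$ is the range of $A^T\Omega$, then

$$\mathbb E\|A(I-P_{\mathcal V})\|\le\Bigl(1+\sqrt{\tfrac r{r-1}}\Bigr)s_{r+1}+e\sqrt{\tfrac2r}\Bigl(\sum_{j>r}s_j^2\Bigr)^{1/2},\tag{5.1}$$

where the $s_j$ are the singular values of $A$. If $2r>\min(N,n)$, the left-hand side is zero. The right-hand side is at most $6.5\|A\|_F/\sqrt r$.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, let $\bar\delta\in(0,1)$, and set*

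$$r=\max\{2,\lceil52^2\lambda_1\tau/\epsilon_H^2\rceil\},\qquad J=\lceil\log_2(1/\bar\delta)\rceil .$$

*Let $\mathcal V_0$ be the range of $A^T\Omega$, with $\Omega\in\mathbb R^{N\times2rJ}$ standard Gaussian. In Step 1, require also that $V_k^T\nabla^2f(\widehat x_k)V_k\succeq-\frac12\epsilon_HI$.*

*Then Algorithm 3.1 uses at most $15(K+1)+4rJ$ products. Its output satisfies (1.3) and, with probability at least $1-\bar\delta$, $\nabla^2f(\widehat x)\succeq-\epsilon_HI$.*

*Proof.* By (2.1), a cubic step after which the new requirement fails decreases $f$ by at least $\epsilon_H^3/(324L_H^2)$. Hence Step 1 is well defined. Forming $\mathcal V_0$ and $AV_0$ takes at most $4rJ$ products, and Theorem 4.1 bounds the rest.

Apply (5.1) and Markov's inequality to the $J$ independent blocks of $\Omega$. With probability at least $1-2^{-J}$,

$$\|A(I-P_{\mathcal V_0})\|\le13\|A\|_F/\sqrt r .$$

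The same bound then holds for $P=P_{\mathcal V_k}$, since $\mathcal V_k\supseteq\mathcal V_0$. As $\nabla^2f(x)=A^T\nabla^2h(Ax)A$, we obtain for every $x$

$$\|\nabla^2f(x)-P\nabla^2f(x)P\|\le2L\|A\|\,\|A(I-P)\|\le26\sqrt{\lambda_1\tau/r}\le\epsilon_H/2 .$$

Step 1 gives $P\nabla^2f(\widehat x_k)P\succeq-\frac12\epsilon_HI$, and the claim follows. ∎

For fixed $\bar\delta$, the method thus uses $O(\max(\epsilon^{-1},\epsilon_H^{-2}))$ passes. The corresponding ARC bound is $O(\max(\epsilon^{-3/2},\epsilon_H^{-3}))$ iterations.

## 6. Finite sum minimization

Problem (1.2) has the form (1.1) when $A$ has rows $a_i^T/\sqrt N$ and $h(v)=\frac1N\sum_i\ell_i(\sqrt Nv_i)$. We may then take $L=\max_i\|\ell_i''\|_\infty$, and $\tau=\frac LN\sum_i\|a_i\|^2$.

The classification loss of [4] is $\ell_i=(y_i-S)^2$, where $S$ is the sigmoid and $y_i\in\{0,1\}$. From $|S'|\le1/4$ and $|S''|\le1/10$ we get $|\ell_i''|\le1/3$. Also $f\ge0$ and $f(0)=1/4$. If $\|a_i\|\le1$ and $x_0=0$, Theorem 4.1 therefore gives at most $1+1/\epsilon$ passes, whatever $N$ and $n$ are.

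We now prove that Theorem 4.1 is optimal on the class (1.2). The algorithm is allowed to know the losses, so the difficulty must be hidden in $A$ alone. Rotating a chain function is not enough, because a product $A^Tw$ can select the rows belonging to any link of the chain. We instead spread each link over many rows, with multipliers that cancel against all earlier queries.

Fix $C^\infty$ functions $\alpha$ and $\beta$ with the following properties:

- $\alpha=0$ on $(-\infty,1]$, $0\le\alpha'\le1$, and $\alpha'=1$ on $[2,\infty)$;
- $0\le\beta\le1$, $\beta(0)=0$, and $\beta(r)=1$ for $|r|\ge1/2$.

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(r)=r/20-\beta(r)$. We say that $\tilde g$ is *close* to $g$ if $\tilde g(0)=g(0)$ and $|\tilde g'(r)-g'(r)|\le|r|/2000$ for all $r$.

**Lemma 6.1.** *Let each $\tilde\alpha_t$ be close to $\alpha$ and each $\tilde\varphi_t$ be close to $\varphi$. Set*

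$$\tilde F(z)=\alpha(3-z_1)+\sum_{t=2}^T\tilde\alpha_t(z_{t-1}-z_t)+\sum_{t=1}^T\tilde\varphi_t(z_t),\qquad z\in\mathbb R^T .$$

*Then $\tilde F(0)-\inf\tilde F\le13T$, and $z_T=0$ implies $\|\nabla\tilde F(z)\|\ge1/4$.*

*Proof.* Let $F$ be the same function built from $\alpha$ and $\varphi$. Closeness gives

$$|\tilde F(z)-F(z)|\le\|z\|^2/800,\qquad|\partial_t\tilde F(z)-\partial_tF(z)|\le\|z\|_\infty/400 .$$

Since $\alpha\ge0$ and $\varphi(r)\ge r^2/40-|r|$, we have $\tilde F(z)\ge\sum_t(\frac{19}{800}z_t^2-|z_t|)\ge-11T$. Together with $\tilde F(0)=\alpha(3)\le2$, this proves the first claim.

Put $z_0=3$, $\omega_t=\alpha'(z_{t-1}-z_t)\in[0,1]$ for $t\le T$, and $\omega_{T+1}=0$. Then

$$\partial_tF(z)=\omega_{t+1}-\omega_t+z_t/20-\beta(z_t).$$

Suppose that $z_T=0$ and $\|\nabla\tilde F(z)\|<1/4$. At a coordinate of largest modulus we get $(\frac1{20}-\frac1{400})\|z\|_\infty<\frac94$, so $\|z\|_\infty<50$. Hence $|\partial_tF(z)|<3/8$ for all $t$, and

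$$z_t\le5/2\quad\Longrightarrow\quad\omega_t+\beta(z_t)<\omega_{t+1}+1/2 .\tag{6.1}$$

Call an index $t\ge1$ *idle* if $|z_t|<1/2$ and $\omega_{t+1}=0$. The index $T$ is idle. If $t$ is idle, (6.1) gives $\omega_t<1/2$, so $z_{t-1}<z_t+2<5/2$. In particular $t\ne1$. Applying (6.1) at $t-1$ gives $\beta(z_{t-1})<1$, so $|z_{t-1}|<1/2$. Then $z_{t-1}-z_t<1$, hence $\omega_t=0$ and $t-1$ is idle. By induction the index $1$ is idle, a contradiction. ∎

**Lemma 6.2.** *For $g\in\{\alpha,\varphi\}$ there is a $C^\infty$ loss $\ell_g$, with bounded derivatives of every order $p\ge2$, that has the following property. If $M\ge4000\|\ell_g''\|_\infty(T+1)$, then for any $T$ vectors in $\mathbb R^M$ there is $s\in[-\frac12,1]^M$, orthogonal to all of them, such that $\frac1M\sum_i\ell_g(s_ir)$ is close to $g(r)$.*

*Proof.* Define $\ell=\ell_g$ by $\ell(0)=\ell'(0)=0$ and

$$\ell''(r)=3\sum_{j\ge0}\bigl(-\tfrac12\bigr)^j\,g''\Bigl(\bigl(-\tfrac12\bigr)^jr\Bigr).$$

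Termwise differentiation gives $\|\ell^{(p)}\|_\infty\le6\|g^{(p)}\|_\infty$ for $p\ge2$. The series telescopes to $\frac13\ell''(r)+\frac16\ell''(-r/2)=g''(r)$. Since $g(0)=g'(0)=0$, it follows that

$$\tfrac13\ell(r)+\tfrac23\ell(-r/2)=g(r).\tag{6.2}$$

Consider the polytope of all $s\in[-\frac12,1]^M$ orthogonal to the given vectors and to $(1,\dots,1)$. It contains $0$. Let $s$ be one of its vertices. At most $T+1$ entries of $s$ differ from both $-\frac12$ and $1$.

The numbers $\pi_i=(2s_i+1)/3$ lie in $[0,1]$ and have mean $1/3$. By (6.2),

$$g'(r)=\frac1M\sum_i\Bigl[\pi_i\ell'(r)-\tfrac12(1-\pi_i)\ell'(-r/2)\Bigr].$$

If $s_i\in\{-\frac12,1\}$, the $i$th bracket equals $s_i\ell'(s_ir)$. Otherwise the two differ by at most $2\|\ell''\|_\infty|r|$. The total error is at most $2\|\ell''\|_\infty|r|(T+1)/M\le|r|/2000$. ∎

**Theorem 6.3.** *There is a universal $c>0$ such that the following holds. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\Delta,\epsilon>0$ be arbitrary, let $K$ be given by (1.4), and suppose that $T=\lfloor cK\rfloor\ge1$.*

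*There exist $N=O(T^2)$ losses $\ell_i\in C^\infty$, with $|\ell_i''|\le1$, having the following property. For every deterministic algorithm that knows these losses and uses fewer than $T$ products, there are $a_1,\dots,a_N\in\mathbb R^{2T}$ such that*

$$\lambda_j(A^TA)\le\lambda_j\ \text{ for all } j,\qquad f(0)-\inf f\le\Delta,$$

*and the output violates (1.3). Moreover, $\|a_i\|^2\le K\lambda_K$, and $|\ell_i^{(p)}|\le C_p\Delta^{1-p/2}$ for $p\ge2$, with $C_p$ depending only on $p$.*

*Proof.* Let $\kappa_\ell\ge1$ bound the second derivatives of $\alpha$, $\ell_\alpha$ and $\ell_\varphi$. Set $c=1/(4160\kappa_\ell)$, $M=\lceil4000\kappa_\ell(T+1)\rceil$ and $N=2TM$.

Split the rows into blocks $I_1,\dots,I_T,J_1,\dots,J_T$ of size $M$. The unscaled loss $\bar\ell_i$ is $\ell_\varphi$ on each $I_t$, $\ell_\alpha$ on each $J_t$ with $t\ge2$, and $\alpha(3+\cdot)$ on $J_1$. The unscaled matrix will be $D_T$, where

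$$D_j=\sum_{t\le j}\bigl[s^tu_t^T+r^t(u_{t-1}-u_t)^T\bigr].$$

Here $u_0=0$, the vectors $u_1,\dots,u_T\in\mathbb R^{2T}$ are orthonormal, and $s^t,r^t\in\mathbb R^N$ are supported on $I_t$ and $J_t$ respectively. The vector $r^1$ is the indicator of $J_1$. The other vectors are chosen while the algorithm runs.

We may assume that there are exactly $T-1$ queries, and that query $j$ asks for both $D_Tv_j$ and $D_T^Tw_j$. On receiving it, we proceed as follows.

- Choose a unit vector $u_j$ orthogonal to $v_1,\dots,v_j$ and $u_1,\dots,u_{j-1}$.
- Use Lemma 6.2 to choose $s^j$, and also $r^j$ if $j\ge2$, orthogonal to $w_1,\dots,w_j$.
- Answer $D_jv_j$ and $D_j^Tw_j$.

Treat the output $\widehat x$ as a last query, with $v_T=\widehat x$ and $w_T=0$.

For $t>j$, both $u_{t-1}$ and $u_t$ are orthogonal to $v_j$, and both $s^t$ and $r^t$ are orthogonal to $w_j$. Hence all answers agree with $D_T$. With $U=[u_1,\dots,u_T]$, Lemma 6.2 shows that

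$$\frac1M\sum_i\bar\ell_i\bigl((D_Tx)_i\bigr)=\tilde F(U^Tx)$$

for a function $\tilde F$ as in Lemma 6.1. Furthermore, $u_T^T\widehat x=0$. The matrix $D_T$ has rank at most $T$, its rows have norm at most $\sqrt2$, and $\|D_Tx\|^2\le5M\|x\|^2$.

It remains to scale. Set

$$\mu^2=\frac{2TK\epsilon^2}{5\Delta},\qquad\rho=\frac{16T\kappa_\ell\epsilon}{\mu},\qquad A=\frac{\mu}{\sqrt N}D_T,\qquad\ell_i(r)=\frac{\rho^2}{\kappa_\ell}\bar\ell_i(r/\rho).$$

The constants $\mu,\rho$ and the losses do not depend on the algorithm, and

$$f(x)=\frac{\rho^2}{2T\kappa_\ell}\tilde F(\mu U^Tx/\rho).$$

The matrix $A^TA$ has rank at most $K$ and norm at most $K\epsilon^2/\Delta\le\lambda_K$, which gives the eigenvalue bounds. Also $\|a_i\|^2\le2\mu^2\le K\lambda_K$. Since $\rho^2=640\kappa_\ell^2T\Delta/K$, Lemma 6.1 yields

$$f(0)-\inf f\le\frac{13\rho^2}{2\kappa_\ell}\le\Delta,\qquad\|\nabla f(\widehat x)\|\ge\frac{\rho\mu}{8T\kappa_\ell}=2\epsilon .$$

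Finally, $T\ge cK/2$ gives $\rho^2\ge\Delta/13$, and the derivative bounds follow. ∎

Take $\Delta=1$ and $k=\lfloor1/\epsilon\rfloor$, with $\lambda_j=1/k$ for $j\le k$ and $\lambda_j=0$ otherwise. Then $K=k$. Hence $\Theta(1/\epsilon)$ passes are necessary and sufficient for deterministic methods on (1.2) with $\|a_i\|\le1$. Bounds on higher derivatives of the losses do not improve this order.

## 7. Regularized problems

We next consider

$$f(x)=h(Ax)+\psi(x).\tag{7.1}$$

**Assumption 7.1.** Assumption 2.1 holds for (7.1), $\psi$ is continuously differentiable, and $h$ and $\psi$ are bounded below.

The curvature of $\psi$ need not be small along new directions, so Lemma 3.1 no longer applies. We keep $\psi$ exact and replace $A$ by a low-rank matrix $B_k$, whose accuracy is tested dynamically. Let $a=\|A\|_F$, $E_k=A-B_k$, $w_k=\nabla h(Ax_k)$ and $\delta_k=\sqrt{2/(k+2)}$. The model is

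$$m_k(s)=h(Ax_k+B_ks)+w_k^TE_ks+\psi(x_k+s)+\tfrac52\tau\delta_k\|s\|^2 .$$

It is coercive, satisfies $m_k(0)=f(x_k)$, and involves $A$ only through $Ax_k$ and $A^Tw_k$. Any upper bound $a$ on $\|A\|_F$ may be used instead, with $\tau=La^2$.

> **Algorithm 7.1: regularized steps with dynamic matrix accuracy**
>
> **Step 0: Initialization.** Set $B_0=0$ and $k=0$. Compute $Ax_0$ and $A^Tw_0$.
>
> **Step 1: Test for termination.** If $\|\nabla f(x_k)\|\le\epsilon$, return $x_k$.
>
> **Step 2: Step computation.** Find $s$ with $m_k(s)\le m_k(0)$ and $\|\nabla m_k(s)\|\le\epsilon/2$. Compute $As$, $w^+=\nabla h(Ax_k+As)$ and $A^Tw^+$. Set $v=w^+-w_k$.
>
> **Step 3: Accuracy check.**
> - If $\|E_ks\|>\delta_ka\|s\|$, set $B_{k+1}=B_k+E_kss^T/\|s\|^2$ and $x_{k+1}=x_k$ (*unsuccessful*).
> - Else, if $\|E_k^Tv\|>\delta_ka\|v\|$, set $B_{k+1}=B_k+vv^TE_k/\|v\|^2$ and $x_{k+1}=x_k$ (*unsuccessful*).
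> - Else, set $B_{k+1}=B_k$ and $x_{k+1}=x_k+s$ (*successful*).
>
> Increase $k$ by one and go to Step 1.

**Theorem 7.1.** *Under Assumption 7.1, Algorithm 7.1 achieves (1.3) within $2+134(\tau\Delta/\epsilon^2)^{2/3}$ passes.*

*Proof.* Step 0 and each iteration cost one pass. Suppose that $\|\nabla f(x_j)\|>\epsilon$ for $j=0,\dots,k$. It suffices to prove $k\le134(\tau\Delta/\epsilon^2)^{2/3}$.

An unsuccessful iteration $j<k$ multiplies $E_j$ on one side by an orthogonal projector. This decreases $\|E_j\|_F^2$ by more than $\delta_j^2a^2\ge2a^2/(k+1)$. Since $\|E_0\|_F=a$, at least $k/2$ of the first $k$ iterations are successful. We also have $\|B_j\|\le2a$ for all $j$.

Consider a successful iteration $j<k$. Using $\|v\|\le La\|s\|$ and $\delta_j\le1$, we get

$$h(Ax_j+As)-h(Ax_j+B_js)-w_j^TE_js\le v^TE_js+\tfrac L2\|E_js\|^2\le\tfrac32\tau\delta_j\|s\|^2 .$$

Consequently,

$$f(x_{j+1})\le m_j(s)-\tau\delta_j\|s\|^2\le f(x_j)-\tau\delta_j\|s\|^2 .$$

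Moreover,

$$\nabla f(x_{j+1})-\nabla m_j(s)=B_j^T\bigl(w^+-\nabla h(Ax_j+B_js)\bigr)+E_j^Tv-5\tau\delta_js,$$

and this vector has norm at most $(2+1+5)\tau\delta_j\|s\|$. Hence $\|s\|\ge\epsilon/(16\tau\delta_j)$, and $f$ decreases by at least $\epsilon^2/(256\tau\delta_j)$.

At the $i$th successful iteration, $1/\delta_j\ge\sqrt{i/2}$. The sum of $1/\delta_j$ over the successful iterations is therefore at least $k^{3/2}/6$. It follows that $k^{3/2}\le1536\,\tau\Delta/\epsilon^2$, which proves the claim. ∎

## 8. Lower bounds for randomized methods

In this section an algorithm may be randomized. It accesses $h$ and $\psi$ by evaluating them, with all their derivatives, at no more than $Q$ points. These points need not lie in the range of $A$. The bounds depend only logarithmically on $Q$.

The hard function has $T$ stages. Completing one stage reveals a vector, and the next stage can be completed only after that vector has been multiplied by the hidden matrix.

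Let $d=128Tm$, where $m$ is chosen below. The variable is $X=(x_1,\dots,x_T,y,z)$, with $x_t,y\in\mathbb R^m$ and $z\in\mathbb R^d$. An instance consists of an orthogonal matrix $U\in\mathbb R^{d\times d}$ and vectors $e_t,p_t\in\mathbb R^m$, $w_t\in\mathbb R^d$, all of norm $6$. Set $q_t=U^Tw_t$. We call the instance *separated* if $\|p_s-p_t\|>4$ for all $s\ne t$.

Fix three nondecreasing $C^\infty$ functions:

- $\vartheta$ equals $0$ on $[0,1]$ and $\pi/2$ on $[2,\infty)$;
- $\xi$ is constant on $[0,\frac12]$ and zero on $[3,\infty)$, with $\xi'=1$ on $[1,2]$;
- $\zeta(r)=r$ for $|r|\le54$, $\zeta'\le1$ everywhere, and $\zeta'(r)=0$ for $|r|\ge55$.

The bump $b(v)=\cos^2\vartheta(\|v\|)$ equals $1$ for $\|v\|\le1$ and vanishes for $\|v\|\ge2$. With $b_0=1$ and $b_t=b(x_t-e_t)$, put

$$\Theta_t=b_{t-1}\prod_{j=t}^T(1-b_j),\qquad G_t=M_2\zeta(p_t^Ty)+b(z-q_t)\zeta(e_t^Tx_t).$$

If bit $j$ is switched on independently with probability $b_j$, then $\Theta_t$ is the probability that the last bit switched on is $t-1$. In particular, $\sum_t\Theta_t\le1$. Define

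$$F(X)=\sum_{t=1}^T\Bigl[\tfrac12\|x_t\|^2+M_3\xi(\|x_t-e_t\|)-\Theta_tG_t\Bigr]+\tfrac{M_1}2\|z\|^2+\tfrac{M_2}2\|y\|^2,$$

$$H(y,v)=-M_1\sum_{t=1}^Tb(y-p_t)\,\zeta(w_t^Tv),$$

$$\Phi_\sigma(X)=F(X)+\sigma^{-1}H(y,\sigma Uz),\qquad0<\sigma\le1 .$$

**Lemma 8.1.** *There are universal constants $M_1,M_2,M_3,C_0$ such that, for every separated instance and every $\sigma\in(0,1]$:*

*i) $\|\nabla\Phi_\sigma(X)\|<1$ implies $\|x_T-e_T\|<1$;*

*ii) $F$ and $H$ are bounded below, $\|\nabla^2F\|\le C_0$, $\|\nabla^2H\|\le C_0$, and $\Phi_\sigma(0)-\inf\Phi_\sigma\le C_0T$.*

*Proof.* *i)* Let $\kappa_b=\sup\|\nabla b\|$, and note that $|\zeta(r)|\le\min(|r|,55)$. The bumps $b(y-p_t)$ have disjoint supports. Suppose that $\|\nabla\Phi_\sigma(X)\|<1$. We have

$$\nabla_z\Phi_\sigma=M_1\Bigl(z-\sum_tb(y-p_t)\zeta'(\sigma q_t^Tz)q_t\Bigr)-\sum_t\Theta_t\zeta(e_t^Tx_t)\nabla b(z-q_t).$$

With $M_1=1+55\kappa_b$, the vector in parentheses has norm less than $1$. Hence $\|z\|<7$, all the factors $\zeta'$ equal $1$, and

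$$\Bigl\|z-\sum_tb(y-p_t)q_t\Bigr\|<1 .\tag{8.1}$$

Next,

$$\nabla_y\Phi_\sigma=M_2\Bigl(y-\sum_t\Theta_t\zeta'(p_t^Ty)p_t\Bigr)-M_1\sum_t(q_t^Tz)\nabla b(y-p_t).$$

With $M_2=1+42M_1\kappa_b$, the same argument gives

$$\Bigl\|y-\sum_t\Theta_tp_t\Bigr\|<1 .\tag{8.2}$$

Finally, write $v_t=x_t-e_t$. Then

$$\nabla_{x_t}\Phi_\sigma=x_t+M_3\xi'(\|v_t\|)\frac{v_t}{\|v_t\|}-\gamma_t\nabla b(v_t)-\Theta_tb(z-q_t)\zeta'(e_t^Tx_t)e_t,\tag{8.3}$$

where $\gamma_t=\sum_jG_j\,\partial\Theta_j/\partial b_t$. In the probabilistic interpretation, $\gamma_t$ is a difference of two conditional expectations. Thus $|\gamma_t|\le2\max_j|G_j|\le110(M_2+1)$.

Take $M_3=15+110(M_2+1)\kappa_b$. If $1\le\|v_t\|\le2$, then $\|x_t\|\le8$ and (8.3) has norm at least $1$, which is excluded. Therefore $b_t\in\{0,1\}$ and $\nabla b(v_t)=0$ for every $t$.

Suppose that $b_T=0$, and let $t-1\ge0$ be the largest index with $b_{t-1}=1$. Then $\Theta_t=1$, all other $\Theta_j$ vanish, and $\|v_t\|>2$. By (8.2), $b(y-p_t)=1$. By (8.1), $b(z-q_t)=1$. There are two cases.

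- If $\|x_t\|\le9$, then (8.3) equals $(1+M_3\xi'(\|v_t\|)/\|v_t\|)v_t$, whose norm exceeds $2$.
- If $\|x_t\|>9$, then $\xi'(\|v_t\|)=0$, and (8.3) has norm greater than $9-6=3$.

Both cases are impossible. Hence $b_T=1$ and $\|v_T\|<1$.

*ii)* We have $\Phi_\sigma(0)=0$. The functions $\xi$, $G_t$ and $H$ are bounded, and $\sigma^{-1}|H(y,\sigma Uz)|\le6M_1\|z\|$. These facts give the lower bounds and the bound on the gap.

The Hessian bounds are immediate for every term except $\sum_t\Theta_tG_t$. For this term, let

$$\Psi(\phi)=\bigotimes_{t=1}^T(\cos\phi_t,\sin\phi_t),\qquad\phi_t=\vartheta(\|v_t\|).$$

The squared entries of $\Psi$ are the probabilities of the $2^T$ bit strings. Hence $\sum_t\Theta_tG_t=\Psi^T\mathcal G\Psi$, where $\mathcal G$ is diagonal with entries among $0,G_1,\dots,G_T$.

The vectors $\Psi$, $\partial_t\Psi$ and $\partial_s\partial_t\Psi$ $(s<t)$ are orthonormal, and $\partial_t^2\Psi=-\Psi$. Thus the first two derivatives of $\Psi$ along a unit direction have norms at most $1$ and $\sqrt3$. The map $X\mapsto\phi$ acts on separate blocks, so its first two derivatives are universally bounded. So are $\mathcal G$ and its first two directional derivatives, in operator norm. The chain and product rules conclude the proof. ∎

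**Lemma 8.2.** *Let $m\ge C\log(2+T+Q)$, with $C$ sufficiently large. Consider a randomized algorithm that evaluates $F$, $H$ and their derivatives at no more than $Q$ points, and computes fewer than $T$ products with $U$ or $U^T$. On some separated instance, its output satisfies $\|x_T-e_T\|>3$ with probability at least $3/4$.*

*Proof.* Draw $U$ and all $e_t,p_t,w_t$ independently and uniformly. We use two standard concentration facts for a uniform unit vector $u\in\mathbb R^k$ [22, Chapter 5]:

- $\Pr(u^Tv\ge1/2)\le2e^{-ck}$ for every fixed unit vector $v$;
- $\Pr(\|Pu\|>1/4)\le2e^{-ck}$ for every fixed orthogonal projector $P$ of rank at most $k/64$.

By the first fact, the instance fails to be separated with probability at most $T^2e^{-cm}$.

Call *phase $j$* the part of the run in which exactly $j$ products have been computed, so that $0\le j<T$. Count the output as one more evaluation point. A point in phase $j$ is *lucky* if one of the following holds:

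- $\|x_t-e_t\|\le3$ for some $t>j$;
- $\|y-p_t\|\le3$ for some $t>j+1$;
- $\|z-q_{j+1}\|\le3$.

Define $F^j$ and $H^j$ by replacing with zero the quantities $b_t$ and $\xi(\|x_t-e_t\|)$ for $t>j$, $b(y-p_t)$ for $t>j+1$, and $b(z-q_{j+1})$. These functions depend only on

$$e_t,\ q_t\quad(t\le j),\qquad p_t,\ w_t\quad(t\le j+1).\tag{8.4}$$

They agree with $F$ and $H$ near every point that is not lucky.

Consider the modified run in which evaluations in phase $j$ are answered using $F^j$ and $H^j$, with the same budgets. It agrees with the true run up to the first lucky point. It therefore suffices to bound the probability of a lucky point in the modified run. There, all points of phase $j$ are determined by the random seed, the vectors (8.4) and the first $j$ products.

A vector within distance $3$ of a vector of norm $6$ makes with it an angle whose cosine is at least $\sqrt3/2$. The vectors $e_t$ $(t>j)$ and $p_t$ $(t>j+1)$ are independent of the points of phase $j$. Each corresponding event thus has probability at most $2e^{-cm}$.

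For the third event, the $j$ products and the relations $q_t=U^Tw_t$ $(t\le j)$ determine $U^T$ on a subspace $\mathcal S$ of dimension at most $2T\le d/64$. This subspace is independent of $w_{j+1}$, which is not used before phase $j$. Hence $\|P_{\mathcal S}w_{j+1}\|\le6/4$, except with probability $2e^{-cd}$.

Now condition on the seed, the vectors (8.4) and the $j$ products. Each vector submitted to $U$ or $U^T$ was determined by earlier answers and by variables independent of $U$. By invariance of Haar measure, $U^T$ is then a uniformly distributed isometry from $\mathcal S^\perp$ onto $(U^T\mathcal S)^\perp$. So $U^T(I-P_{\mathcal S})w_{j+1}$ has uniform direction in a space of dimension at least $d/2$. Outside an event of probability $Ce^{-cd}$, the cosine of the angle between $z$ and $q_{j+1}$ is therefore at most $\frac14+\frac12<\sqrt3/2$.

By a union bound, the instance is separated and no point is lucky with probability at least $1-CT^2(Q+1)e^{-cm}\ge3/4$. On this event the output satisfies $\|x_T-e_T\|>3$, because $j<T$. Averaging over instances gives the claim. ∎

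**Theorem 8.3.** *There is a universal $c>0$ such that the following holds for all $\Delta,\epsilon>0$ and all randomized algorithms using at most $Q$ evaluations, with $x_0=0$.*

*i) Let $\lambda_1\ge\lambda_2\ge\dots\ge0$, and let $K$ be given by (1.4). Suppose that the algorithm uses fewer than*

$$\bigl\lfloor cK/\log(2+K+Q)\bigr\rfloor$$

*products. Then it violates (1.3) with probability at least $3/4$ on some problem (1.1) that satisfies Assumption 2.1 with $L=1$ and has $\lambda_j(A^TA)\le\lambda_j$ for all $j$.*

*ii) Let $\kappa=\Delta/\epsilon^2$. Suppose that the algorithm uses fewer than*

$$\bigl\lfloor c\,(\kappa/\log(2+\kappa+Q))^{2/3}\bigr\rfloor$$

*products. Then it violates (1.3) with probability at least $3/4$ on some problem (7.1) that satisfies Assumption 7.1, with $\|A\|_F=1$ and with $\nabla h$ and $\nabla\psi$ both $1$-Lipschitz.*

*Proof.* In each part, let $T$ be the displayed integer, which we may assume positive. Take the smallest $m$ allowed by Lemma 8.2. In the problems below, a product with $A$ or $A^T$ can be simulated by one product with $U$ or $U^T$.

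*i)* Set $\mu^2=K\epsilon^2/(2\Delta)$ and $\rho=4C_0\epsilon/\mu$. Define

$$AX=\mu(X,Uz),\qquad h(X,v)=\frac{\rho^2}{2C_0}\bigl[F(X/\rho)+H(y/\rho,v/\rho)\bigr].$$

Then $\nabla h$ is $1$-Lipschitz and $A^TA\preceq2\mu^2I\preceq\lambda_KI$. The number of variables is at most $130Tm$, which is at most $K$ if $c$ is small. This gives the eigenvalue bounds.

We have $f(X)=\frac{\rho^2}{2C_0}\Phi_1(\mu X/\rho)$. Hence

$$\nabla f(X)=2\epsilon\nabla\Phi_1(\mu X/\rho),\qquad f(0)-\inf f\le16C_0^2\Delta T/K\le\Delta .$$

Lemmas 8.1 and 8.2 give the claim.

*ii)* Set $\sigma=\sqrt{m/d}=(128T)^{-1/2}$, $\nu=\sigma/(2mC_0)$ and $\rho=2\epsilon/\nu$. Define

$$AX=\frac{(y,\sigma Uz)}{\sqrt{2m}},\qquad h(u)=\frac{\rho^2}{2mC_0}H\Bigl(\frac{\sqrt{2m}\,u}\rho\Bigr),\qquad\psi(X)=\nu\rho^2F(X/\rho).$$

Then $\|A\|_F=1$, both gradients are $1$-Lipschitz, and $f(X)=\nu\rho^2\Phi_\sigma(X/\rho)$. Hence $\nabla f(X)=2\epsilon\nabla\Phi_\sigma(X/\rho)$ and, if $c$ is small,

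$$f(0)-\inf f\le8\sqrt{128}\,C_0^2\,mT^{3/2}\epsilon^2\le\Delta .$$

Lemmas 8.1 and 8.2 again give the claim. ∎

When $Q$ is polynomial in $1/\epsilon$, these bounds match Theorems 4.1 and 7.1 up to a logarithmic factor. A general value of $\tau$ in part *ii)* is obtained by rescaling $x$.

## 9. Related work

For general functions with Lipschitz gradient and Hessian, $O(\epsilon^{-7/4})$ gradients suffice [14], and this order is optimal [23, 24]. Liu et al. [15] obtain $\tilde O(\epsilon^{-5/3})$ when the Hessian has bounded nuclear norm, which covers (1.2). They also give spectrum-dependent bounds for convex quadratics. Adil et al. [1] and Mokhtari and Patitucci [16] reach the exponent $3/2$ at the price of a factor $n^{1/3}$. Doikov, Stich and Jaggi [7] precondition with leading Hessian eigenvectors. In their bound a tail eigenvalue multiplies $\epsilon^{-2}$, as in (1.4), but an additional $\epsilon^{-3/2}$ term remains. These methods do not use separate access to $h$ and $A$.

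Methods that read individual rows are charged a fraction of a pass for each row. SPIDER [8] needs $O(1+N^{-1/2}\epsilon^{-2})$ passes in this sense, and the method of [2] needs $\tilde O(\epsilon^{-3/2}+N^{-1/4}\epsilon^{-7/4})$. Theorem 4.1 improves on the former when $N\ll\epsilon^{-2}$ and on the latter for all $N$. Our lower bounds charge each product in full, so they do not apply to this fractional count.

Subspace minimization with stored products is an established technique. It underlies sequential subspace optimization [17, 21] and generalized Krylov methods [13], and Algorithm 3.1 belongs to this family. We are not aware of an earlier bound of the form (4.1) for nonconvex $h$.

Lower bounds on matrix-vector products are known for linear systems [18], convex-concave problems [20] and matrix games [12]. Karmarkar, O'Carroll and Sidford [11] solve matrix games with $\tilde O(\epsilon^{-2/3})$ products. Algorithm 7.1 adapts their idea that each iteration either makes progress or removes a large rank-one piece of the matrix.

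Chain functions and hidden rotations for nonconvex lower bounds come from Carmon et al. [5]. Lemma 6.1 is a variant of their first-order chain, and weights that single out the last active coordinate appear in [9]. The vertex argument in Lemma 6.2 is that of Beck and Fiala [3]. The new ingredients are the realization of a chain by known losses and cancelling rows, and the construction in Section 8, which forces one product per stage despite many evaluations of $h$.

## 10. Conclusions and perspectives

The deterministic number of products needed for (1.1) is governed, up to universal constants, by the index $K$ in (1.4). For finite sums with normalized features this gives $\Theta(\epsilon^{-1})$ passes, attained while keeping the ARC bound on cubic steps. With a general smooth regularizer, the optimal order is $\epsilon^{-4/3}$, up to a logarithm.

These results count products in exact arithmetic. They translate into running time when products dominate the cost of the reduced problems, and they use memory that grows with the number of iterations. Theorem 6.3 concerns the class of smooth losses and does not assert that the sigmoid loss itself is hardest. Theorem 8.3 uses a nonseparable $h$. It remains open whether randomization can beat $\epsilon^{-1}$ for known separable losses, and what the optimal count is under a memory limit.

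## References

1. D. Adil, B. Bullins, A. Sidford, C. Zhang, *Balancing gradient and Hessian queries in non-convex optimization*, arXiv:2510.20786.
2. N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma, *Finding approximate local minima faster than gradient descent*, STOC, 2017.
3. J. Beck, T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math. 3 (1981).
4. S. Bellavia, G. Gurioli, B. Morini, *Adaptive cubic regularization methods with dynamic inexact Hessian information and applications to finite-sum minimization*, arXiv:1808.06239.
5. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I* and *II*, Math. Program. 184 (2020) and 185 (2021).
6. C. Cartis, N. I. M. Gould, Ph. L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization, Part II*, Math. Program. 130 (2011).
7. N. Doikov, S. U. Stich, M. Jaggi, *Spectral preconditioning for gradient methods on graded non-convex functions*, ICML, 2024.
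8. C. Fang, C. J. Li, Z. Lin, T. Zhang, *SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator*, NeurIPS, 2018.
9. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program. 199 (2023).
10. N. Halko, P.-G. Martinsson, J. A. Tropp, *Finding structure with randomness*, SIAM Rev. 53 (2011).
11. I. Karmarkar, L. O'Carroll, A. Sidford, *Solving zero-sum games with fewer matrix-vector products*, FOCS, 2025; and *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347.
12. G. Kornowski, O. Shamir, *The oracle complexity of simplex-based matrix games*, COLT, 2025.
13. A. Lanza, S. Morigi, L. Reichel, F. Sgallari, *A generalized Krylov subspace method for $\ell_p$-$\ell_q$ minimization*, SIAM J. Sci. Comput. 37 (2015).
14. H. Li, Z. Lin, *Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity*, J. Mach. Learn. Res. 24 (2023).
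15. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang, *Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization*, arXiv:2312.03218.
16. A. Mokhtari, F. Patitucci, *Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse*, arXiv:2610.40608.
17. G. Narkiss, M. Zibulevsky, *Sequential subspace optimization method for large-scale unconstrained problems*, technical report, Technion, 2005.
18. A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity 8 (1992).
19. Yu. Nesterov, B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006).
20. Y. Ouyang, Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. 185 (2021).
21. B. Shea, M. Schmidt, *Why line search when you can plane search?*, preprint, 2024.
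22. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
23. H. Zhang et al., *Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization*, arXiv:2610.00245.
24. D. Zhou, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, arXiv:2606.05438.
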